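\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\title{The Convergence Rate of Modified Digamma Capacity Bounds for the Discrete-Time Poisson Channel with Constant Dark Current}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\Out}{\mathsf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\maketitle

\begin{abstract}
Cheraghchi and Ribeiro bounded the capacity of the discrete-time Poisson channel with dark current and average power $\mu$ by changing the digamma distribution at one point and applying convex duality. We determine what is gained by changing it at the first $k$ points. For every fixed dark current, the best bound of this kind exceeds the capacity by at most $\exp(-(1-o(1))(9\pi^2k)^{1/3})/\sqrt{1+\mu}$ as $k\to\infty$, uniformly in $\mu\geq0$. Hence a convex program with $O(\ln^3(1/\eps))$ variables gives the capacity to within $\eps$ at any power. Using a recent counting law for the peak-constrained channel, we also show that the constant $9\pi^2$ is optimal.
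\end{abstract}

\section{Introduction}

In the discrete-time Poisson (DTP) channel with \emph{dark current} $\lambda\geq0$, the sender picks an intensity $x\geq0$ and the receiver sees a photon count $Y_x$ with distribution $\Poi_{\lambda+x}$, where
\[
\Poi_z(y)=e^{-z}z^y/y!,\qquad y=0,1,2,\dots
\]
This is the standard model of direct-detection optical links~\cite{Sha90}. We study its capacity under an average-power constraint,
\[
C(\lambda,\mu)=\sup_{X\geq0:\,\E[X]\leq\mu}I(X;Y_X),
\]
for which no formula is known.

Upper bounds usually come from duality. If a distribution $Y$ and numbers $a\geq0$ and $b$ satisfy
\begin{equation}\label{eq:dual}
\KL(\Poi_z\|Y)\leq az+b\qquad\text{for all }z\geq\lambda,
\end{equation}
then $C(\lambda,\mu)\leq a(\mu+\lambda)+b$. A successful choice of $Y$ is the \emph{digamma distribution}~\cite{Che19}, whose mass at $y$ is proportional to $q^ye^{y\psi(y)-y}/y!$. Here $q\in(0,1)$, $\psi$ is the digamma function, and $0\psi(0)=0$. Cheraghchi and Ribeiro~\cite{CR20} adapted it to $\lambda>0$ by lowering its mass at $y=0$.

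We ask how far this idea can be taken. Call $Y$ a \emph{$k$-modified digamma distribution} if
\begin{equation}\label{eq:kmod}
Y(y)=\alpha q^ye^{y\psi(y)-y}/y!\qquad\text{for all }y\geq k,
\end{equation}
for some $\alpha>0$ and $q\in(0,1)$. Let $U_k(\lambda,\mu)$ be the infimum of the bounds $a(\mu+\lambda)+b$ that such distributions certify through~\eqref{eq:dual}. Does $U_k$ converge to the capacity, and how large must $k$ be? The optimal output has mean $\mu+\lambda$, so one might expect that $k$ has to grow with $\mu$.

\paragraph{Our contributions.}
We show that it does not. For fixed $\lambda$, the error $U_k-C$ is at most $\exp(-(1-o(1))(9\pi^2k)^{1/3})/\sqrt{1+\mu}$ simultaneously for all $\mu$. We prove that the constant is optimal by a reduction to a counting theorem of~\cite{FZGCW26}, which is used only for this purpose. The digamma tail matters: with the negative binomial tail used before it, the corresponding error decays at best polynomially in $k$.

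\subsection{Previous work}

\paragraph{Capacity upper bounds.}
Martinez~\cite{Mar07} applied duality with a negative binomial distribution. Lapidoth and Moser~\cite{LM09} proved that, for fixed $\lambda$,
\begin{equation}\label{eq:LM}
C(\lambda,\mu)=\tfrac12\ln\mu+o(1)\qquad(\mu\to\infty).
\end{equation}
The digamma distribution gave better bounds for $\lambda=0$ in~\cite{Che19,CR19}, and the bound of~\cite{CR20} for $\lambda>0$ is an explicit upper estimate of $U_1$. The numerical methods of~\cite{CHC13,SSEL15} assume a peak-power constraint. We know of no earlier convergence result for the bounds $U_k$.

\paragraph{Optimal inputs and outputs.}
Under an average-power constraint alone, the optimal input has countably infinite support~\cite{CR19}. Much more is known under a peak-power constraint alone. For the Gaussian channel, the growth of the support predicted by Abbott and Machta~\cite{AM19} was established, with its exact constant, by Fan, Zou, Gao, and Wang~\cite{FZGW26} and by Li~\cite{Li26}. Fan, Zou, Gao, Chen, and Wang~\cite{FZGCW26} proved the Poisson counterpart, quoted below as Lemma~\ref{lem:count}. Their Theorem~1.8 also shows that the peak-constrained optimal output approaches an explicit reference sequence at a stretched-exponential rate away from the endpoints.

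That theorem is the closest precedent for our Theorem~\ref{thm:decay}, which has an explicit constant and holds uniformly in the presence of a power constraint. The unnormalized formulation and the local mass bound of Section~\ref{sec:opt} have counterparts in~\cite{FZGW26,FZGCW26}. The idea of combining the value and derivative optimality conditions in a localized Fourier identity appears in~\cite{FZGW26}. We also use weights in the style of Agmon~\cite{Agm82}, cutoffs built by repeated convolution~\cite{Hor83}, and a trigonometric moment argument like that of Ma, Wu, and Yang~\cite{MWY}.

\subsection{Notation}
Logarithms are natural and $\N=\{0,1,\dots\}$. We write $\KL(P\|W)=\sum P\ln(P/W)$ even if $W$ is not normalized. For a sequence $g$, let $\E_zg=\sum_y\Poi_z(y)g(y)$ and $\nabla g(y)=g(y+1)-g(y)$, so that $\frac{d}{dz}\E_zg=\E_z\nabla g$. We extend $\Poi_z(s)=e^{-z}z^s/\Gamma(s+1)$ to $\Re s>0$. The output of a signed measure $\nu$ is $\Out\nu(s)=\int\Poi_z(s)\,d\nu(z)$. Poisson tails are estimated by the following consequence of Stirling's formula:
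\begin{equation}\label{eq:tail}
\Poi_z(x)\leq K(1+x)^{-1/2}e^{-(\sqrt z-\sqrt x)^2}\qquad(x,z\geq0).
\end{equation}
Positive constants $c,K$, and those implicit in $O$, $o$ and $\asymp$, depend only on $\lambda$ and on parameters declared fixed. In proofs, $k$ is large. A quantity is \emph{negligible} if it is $O(e^{-Bk^{1/3}})$ for every fixed $B$.

\subsection{Organization}
Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:comp} compares $U_k$ with the earlier bounds.

\section{The main result}\label{sec:main}

Throughout, $\kappa=(9\pi^2)^{1/3}\approx4.46$.

\begin{thm}\label{thm:main}
For every fixed $\lambda\geq0$, as $k\to\infty$,
\[
\sup_{\mu\geq0}\ \sqrt{1+\mu}\,\bigl(U_k(\lambda,\mu)-C(\lambda,\mu)\bigr)=\exp\bigl(-(\kappa+o(1))k^{1/3}\bigr).
\]
The same holds with $\liminf_{\mu\to\infty}$ in place of $\sup_{\mu\geq0}$.
\end{thm}

\begin{remark}\label{rem:program}
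Let $E_1(z)=\int_1^\infty e^{-zt}\,dt/t$, with $0E_1(0)=0$. The proof shows that this accuracy is already reached by minimizing
\[
a(\mu+\lambda)+\ln\sum_{y\geq0}\frac{e^{h_y-ay+y\psi(y+1)-y-1}}{y!},\qquad h_y=0\text{ for }y\geq k,
\]
over $a>0$ and $h_0,\dots,h_{k-1}$, subject to
\begin{equation}\label{eq:poly}
\sum_{y<k}h_y\frac{z^y}{y!}\geq1-ze^zE_1(z)\qquad\text{for all }z\geq\lambda.
\end{equation}
This is a convex program whose feasible set does not depend on $\mu$. For accuracy $\eps/\sqrt{1+\mu}$ at every $\mu$, the least sufficient $k$ is asymptotic to $\ln^3(1/\eps)/(9\pi^2)$ as $\eps\to0$. We do not make the $o(1)$ term or its dependence on $\lambda$ explicit.
\end{remark}

We use duality in the following standard form.

\begin{lem}[see~\cite{CHC14,CR19}]\label{lem:dual}
For $\mu>0$ there is an optimal input $X^*$. Let $Y^*$ be its output. Whenever~\eqref{eq:dual} holds,
\[
a(\mu+\lambda)+b\geq C(\lambda,\mu)+\KL(Y^*\|Y).
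\]
Moreover, $Y^*$ satisfies~\eqref{eq:dual}, with equality on the support of $X^*+\lambda$, for some $a>0$ and $b$ such that $C(\lambda,\mu)=a(\mu+\lambda)+b$.
\end{lem}

We first show that a modified digamma distribution is itself a channel output. This lets us compare it with $Y^*$ on the input side, and prove that the two are very close, up to scaling, at large counts. We then cut off the difference without violating~\eqref{eq:dual}.

\subsection{The digamma distribution as a channel output}

For $a\geq0$ and $\Re s\geq0$, let
\[
w(s)=\frac{\exp(-as+s\psi(s+1)-s-1)}{\Gamma(s+1)}.
\]
At integers $y\geq1$ this equals $q^ye^{y\psi(y)-y}/y!$ with $q=e^{-a}$, and $w(0)=1/e$. Thus $w$ is the unnormalized modified digamma distribution of~\cite{CR20} with parameter $\delta=1/e$. The computation made there gives
\begin{equation}\label{eq:KLw}
\KL(\Poi_z\|w)=az+E_2(z),\qquad E_2(z)=e^{-z}-zE_1(z)\in(0,e^{-z}].
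\end{equation}
By Stirling's formula, $w(x)\asymp e^{-ax}(1+x)^{-1/2}$ for $x\geq0$. Integrating $\psi'(s+1)=\int_0^\infty e^{-st}\frac{t}{e^t-1}\,dt$ by parts gives
\begin{equation}\label{eq:logder}
(\ln w)'(s)=-a+s\psi'(s+1)-1=-a-\int_0^\infty e^{-st}\beta(t)\,dt=-a+O(1/\Re s),
\end{equation}
where $\beta(t)=-\frac{d}{dt}\frac{t}{e^t-1}$ is positive and bounded.

\begin{lem}\label{lem:mix}
We have $w=\Out\nu_0$, where $\nu_0$ has a smooth nonincreasing density $\rho$ on $(0,\infty)$. If $a=0$, then $\rho(z)\geq cz^{-1/2}$ for large $z$.
\end{lem}
\begin{proof}
By~\eqref{eq:logder}, $-(\ln w)'$ is completely monotone, and hence so is $w$. Since $w(x)\to0$, Bernstein's theorem gives $w(s)=\int e^{-ts}\,dH(t)$ for a finite measure $H$ on $(0,\infty)$. As
\[
e^{-ts}=\int_0^\infty\Poi_z(s)\,e^{t-(e^t-1)z}\,dz,
\]
we may take $\rho(z)=\int e^{t-(e^t-1)z}\,dH(t)$. Finally, $\Poi_z(y)\leq\Poi_z(y-1)/2$ for $z\leq y/2$. Therefore $w(y)\leq w(y-1)/2+\rho(y/2)$, which gives the lower bound.
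\end{proof}

\subsection{Optimal outputs}\label{sec:opt}

Let $a\geq0$ and $\lambda+1\leq A\leq\infty$. An \emph{$(a,A)$-equilibrium} is a positive measure $\nu$ on $[\lambda,A]\cap\R$ whose output $R=\Out\nu$ is bounded on $\N$, and whose \emph{KL-gap}
\[
\Delta(z)=az-\KL(\Poi_z\|R)
\]
is nonnegative on that interval and zero on the support of $\nu$. By Lemma~\ref{lem:dual}, $e^b$ times the law of $X^*+\lambda$ is an $(a,\infty)$-equilibrium. Likewise, the optimal input under the peak constraint $A-\lambda$ alone gives a $(0,A)$-equilibrium~\cite{Sha90}.

Given an equilibrium, take $w$ and $\nu_0$ with the same $a$, and put
\[
\sigma=\nu-\nu_0,\qquad u=R/w-1,\qquad h=\ln(R/w).
\]
Then $\Out\sigma=wu$, and~\eqref{eq:KLw} gives
\begin{equation}\label{eq:gap}
\Delta(z)=\E_zh-E_2(z).
\end{equation}

\begin{lem}\label{lem:apriori}
Every equilibrium has the following properties.
\begin{enumerate}
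\item[(a)] $(\nu+\nu_0)([n^2,(n+1)^2])\leq Ke^{-an^2}$ for $n\in\N$.
\item[(b)] For $y\in\N$ we have $R(y)\leq K$ and $|h(y)|\leq K(1+a)(1+y)^2$. If $a\leq1/2$, then $R(y)\leq Ke^{-ay/2}$.
\item[(c)] If $x\geq1$, $a^2x\leq1$, $i\in\{0,1,2\}$ and $|t|\leq x$, then
\[
\int|z-x|^i\,\Poi_z(x)\,d(\nu+\nu_0)(z)\leq Kx^{i/2}w(x),\qquad|u(x+\ii t)|\leq Ke^{t^2/(2x)}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $z\leq z'$ in $I=[n^2,(n+1)^2]$ we have $\KL(\Poi_z\|\Poi_{z'})\leq(z'-z)^2/z'\leq4$. If $z$ is the least support point of $\nu$ in $I$, convexity gives $az=\KL(\Poi_z\|R)\leq4-\ln\nu(I)$. For $\nu_0$, use $w(n^2)\geq e^{-4}\Poi_{n^2}(n^2)\nu_0(I)$.

(b) Sum~\eqref{eq:tail} over the intervals in (a). This gives both bounds on $R$, the second because $an^2+\frac12(n-\sqrt y)^2\geq ay/2$ for $a\leq1/2$. In particular $h(y)\leq K(1+a)(1+y)$. Together with $\E_{\lambda+1}h\geq0$, this forces $R(0),R(1)\geq e^{-K(1+a)}$. The moment sequence $y!R(y)$ is log-convex, so $y!R(y)\geq R(0)(R(1)/R(0))^y$. This bounds $h$ from below.

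(c) With $d=|n-\sqrt x|$, we have $e^{-an^2}\leq e^{-ax+2d}$, and $|z-x|\leq K(1+d)^2\sqrt x$ on the $n$th interval. Summing~\eqref{eq:tail} gives the first bound. The second follows from its case $i=0$, from $|w(x+\ii t)|\asymp w(x)$, which holds by~\eqref{eq:logder}, and from
\[
\frac{|R(x+\ii t)|^2}{R(x)^2}\leq\frac{\Gamma(x+1)^2}{|\Gamma(x+1+\ii t)|^2}=\prod_{n\geq1}\Bigl(1+\frac{t^2}{(x+n)^2}\Bigr)\leq e^{t^2/x}.\qedhere
\]
\end{proof}

The next estimate is weak, but it will allow us to replace $h$ by $u$.

\begin{lem}\label{lem:flat}
Fix $a_0$. If $k$ is a large integer, $a\leq a_0k^{-2/3}$ and $A\geq2k$, then $|u(k)|\leq Kk^{-1/18}$.
\end{lem}
\begin{proof}
Let $\zeta(z)=(1-|z-k|k^{-2/3})^+$ and $W=\{y\in\N:|y-k|\leq2k^{2/3}\}$. On $W$ we have $w\asymp w(k)$. The equilibrium conditions give $\int\zeta^2\Delta\,d\sigma\leq0$, and Lemma~\ref{lem:apriori}(a) gives $\int\zeta^2d|\sigma|\leq Kkw(k)$. Using~\eqref{eq:gap}, and discarding $y\notin W$ by~\eqref{eq:tail} and Lemma~\ref{lem:apriori}(b), we obtain
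\[
\sum_Wh\cdot\Out(\zeta^2\sigma)\leq Kw(k).
\]
Now $|\zeta(z)^2-\zeta(y)^2|\leq2\zeta(y)|z-y|k^{-2/3}+(z-y)^2k^{-4/3}$, so Lemma~\ref{lem:apriori}(c) shows that on $W$
\[
\Out(\zeta^2\sigma)=w\cdot\bigl(\zeta^2u+O(k^{-1/6}\zeta+k^{-1/3})\bigr).
\]
Since $u=e^h-1$, we have $h^2\leq hu(1+|h|)$. Hence $Kk^{-1/6}\zeta|h|\leq\frac12\zeta^2hu+O(k^{-1/3})(1+|h|)$, and so
\[
\sum_W\zeta^2hu\leq K+Kk^{-1/3}\sum_W(1+|h|).
\]
For $z\in W$ we have $\E_zh\geq0$, and $\E_zh^+\leq K$ by Lemma~\ref{lem:apriori}(b,c). Thus $\E_z|h|\leq K$, which implies $\sum_{|y-z|\leq\sqrt k}|h(y)|\leq K\sqrt k$. Also $u\leq K$ on $W$, so $hu\geq cu^2$ there. We conclude that $\sum_W\zeta^2u^2\leq Kk^{1/3}$. By Lemma~\ref{lem:apriori}(c) and Cauchy's estimate, $|u'|\leq Kk^{-1/2}$ on $[k/2,2k]$. The last sum is therefore at least $c\sqrt k\,|u(k)|^3$.
\end{proof}

\subsection{The distance from an optimal output to the digamma distribution}

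\begin{thm}\label{thm:decay}
Fix $\lambda\geq0$ and $0<\kappa'<\kappa$. There is $M$ such that every $(a,A)$-equilibrium satisfies
\[
w(k)u(k)^2\leq e^{-\kappa'k^{1/3}}
\]
for all integers $k\geq M$ with $a\leq10k^{-2/3}$ and $A\geq Mk$.
\end{thm}

The idea is as follows. Multiplying an input by $z^j$ shifts its output by $j$. Because $\Delta$ and $\Delta'$ vanish on the support, a weighted correlation between $\nabla u(y)$ and $u(y+j)$ cannot be positive. Frequencies below $\pi/j$ contribute positively to it, while the channel damps the energy at frequency $\xi$ by $e^{-y\xi^2}$. If the energy is $e^{-\Psi(y)}$ and $j=y\Psi'$, this forces $\Psi'\sqrt{y\Psi}\geq\pi$. Equality holds for $\Psi=\kappa y^{1/3}$.

\begin{proof}
\emph{Step 1: choosing a point.}
Fix $\kappa''\in(\kappa',\kappa)$ and let $\delta=(\kappa''-\kappa')/2$. Fix a smooth function $\varphi$ on $(0,\infty)$ with $\varphi(t)=\kappa''t^{1/3}-\delta$ for $t\leq1$, and with
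\[
-\tfrac13t^{-1/2}\leq\varphi'(t)\leq\tfrac13\kappa''t^{-2/3}
\]
everywhere, the left inequality being an equality for $t\geq2$. Then $\varphi(t)\leq\kappa''\min(t,2)^{1/3}<9$. Hence, wherever $\varphi\geq0$,
\begin{equation}\label{eq:eik}
-1\leq\varphi'(t)\sqrt{t\varphi(t)}\leq\tfrac13(\kappa'')^{3/2}<\omega
\end{equation}
for some fixed $\omega<\pi$. Fix $\theta>0$ so small that $t\sin t+\theta\cos t>0$ on $[0,\omega]$. Fix $0<t_1<1<t_2$ at which $\varphi$ is negative, and take $M\geq4t_2$.

Put $\Psi(x)=k^{1/3}\varphi(x/k)$ and $v=\sqrt w\,u$. Let $x_0$ maximize
\[
S(x)=\sum_{n\in\mathbb Z,\ |n|\leq k^{3/4}}e^{\Psi(x+n)}v(x+n)^2
\]
over real $x\in[t_1k,t_2k]$. Suppose that the conclusion fails at $k$. Then $S(x_0)\geq S(k)\geq e^{\delta k^{1/3}}$, and we will derive a contradiction for large $k$. As $v$ is bounded in this range, $\varphi(x_0/k)\geq\delta/2$, so $x_0/k$ stays away from $t_1$ and $t_2$. Define $\cE>0$ by
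\begin{equation}\label{eq:E}
\cE^2=e^{-\Psi(x_0)}S(x_0)\geq e^{-\Psi(x_0)+\delta k^{1/3}}\geq e^{-9k^{1/3}}.
\end{equation}
In particular, negligible quantities are $o(\cE^2)$.

Let $j=O(k^{1/3})$ be an integer nearest to $x_0\Psi'(x_0)$, and set
\[
\ell(s)=k^{1/4}\ln(s/x_0),\qquad p(s)=(s/x_0)^{j/2}\sqrt{w(s)},\qquad V=pu.
\]
Let $J$ be the set of positive integers $y$ with $|\ell(y)|\leq k^{1/5}$, and $J_0$ the set with $|\ell(y)|\leq\ln k$. On $J$ we have $y/x_0=1+o(1)$.

\emph{Step 2: bounds on $V$.}
For $x/x_0\in[1/2,2]$, Taylor's formula in $\ln x$ gives
\begin{equation}\label{eq:taylor}
\Psi(x)-\Psi(x_0)=j\ln(x/x_0)+O(1+k^{-1/6}\ell(x)^2).
\end{equation}
We claim that for $y\in J$ and complex $s$ with $|s|\leq k^{2/3}$,
\begin{equation}\label{eq:bern}
\sum_{|n|\leq k^{3/4}}|V(y+s+n)|^2\leq K\cE^2\exp\bigl(\ell(y)^2/10+Kk^{-1/3}|s|\bigr).
\end{equation}
The logarithm of the left side is subharmonic on the disc $|s|\leq2k^{2/3}$. By Lemma~\ref{lem:apriori}(c), the left side is at most $e^{Kk^{1/3}}$ on this disc. By~\eqref{eq:taylor} and the choice of $x_0$, it is at most $K\cE^2e^{\ell(y)^2/10}$ on the real diameter. In either half-disc, the harmonic measure of the arc seen from a point with $|s|\leq k^{2/3}$ is $O(k^{-2/3}|\Im s|)$. The two-constants theorem and~\eqref{eq:E} now give~\eqref{eq:bern}.

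Let $r=|j|+k^{1/3}$ and $V^\#(y)=\max_{|s|\leq2r}|V(y+s)|$. By Cauchy's formula, $V^\#(y)^2$ is at most $K$ times the mean of $|V(y+s)|^2$ on $|s|=3r$. Covering $J$ by intervals of length $k^{3/4}$ and applying~\eqref{eq:bern}, we get
\begin{equation}\label{eq:sharp}
V^\#(y)\leq K\cE e^{\ell(y)^2/20}\quad(y\in J),\qquad\sum_{y\in J}e^{-\ell(y)^2/2}V^\#(y)^2\leq K\cE^2.
\end{equation}
Cauchy's estimate also gives
\begin{equation}\label{eq:der}
|V'(y+s)|\leq k^{-1/3}V^\#(y)\qquad(|s|\leq r).
\end{equation}

\emph{Step 3: using optimality.}
Let $\eta(z)=(z/x_0)^je^{-\ell(z)^2/2}$ and $D=j^+\nabla+\theta$, where $j^+=\max(j,0)$. We have $\eta\leq e^{Kk^{1/6}}$ everywhere, and $\eta\leq e^{-\ell^2/4}$ where $|\ell|\geq k^{1/5}/2$.

On $I=[x_0/2,2x_0]\subset(\lambda,A)$, both $\Delta$ and $\Delta'$ vanish on the support of $\nu$. Integrating by parts, we find that up to negligible boundary terms
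\[
\int_I\eta\,(j^+\Delta'+\theta\Delta)\,d\sigma=\int_I\Delta\cdot\bigl(j^+(\eta\rho)'-\theta\eta\rho\bigr)\,dz.
\]
The right side is nonpositive, because $\Delta\geq0$, $\rho'\leq0$ by Lemma~\ref{lem:mix}, and $j^+\eta'/\eta=O(k^{-1/6})$ on $I$.

Substitute~\eqref{eq:gap} on the left. The terms with $E_2$ are negligible. By Lemma~\ref{lem:apriori}(a,b), so is the contribution of all $z>0$ with $|\ell(z)|\geq k^{1/5}/2$. For the other $z$, the outputs $y\notin J$ contribute negligibly by~\eqref{eq:tail}. Therefore
\begin{equation}\label{eq:opt}
\sum_{y\in J}Dh(y)\,\Out(\eta\sigma)(y)\leq o(\cE^2).
\end{equation}

\emph{Step 4: reduction to a quadratic form.}
Let $y\in J$. By Lemma~\ref{lem:flat}, $h(y)$ and $\nabla h(y)$ equal $u(y)$ and $\nabla u(y)$ up to factors $1+O(k^{-1/18})$. Both $p$ and $w$ have logarithmic derivative $O(k^{-2/3})$ for $\Re s\asymp k$. With~\eqref{eq:der}, this yields
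\begin{equation}\label{eq:first}
p(y)Dh(y)=DV(y)+O(k^{-1/18}V^\#(y)),\qquad|DV(y)|\leq KV^\#(y).
\end{equation}
For the other factor in~\eqref{eq:opt}, let $N$ be a standard Gaussian and put $s=j-k^{1/4}\ell(y)+\ii k^{1/4}N$. Then $\eta(z)=\eta(y)\E[(z/y)^s]$, so
\[
\Out(\eta\sigma)(y)=\eta(y)\,\E\Bigl[\frac{\Gamma(y+s+1)}{y^s\,y!}(wu)(y+s)\Bigr].
\]
The bracket has modulus at most $\int(z/y)^{\Re s}\Poi_z(y)\,d|\sigma|\leq K$, so the event $|N|>k^{1/5}$ contributes negligibly. Outside this event $|s|\leq3k^{9/20}$, and the ratio of gamma functions is $1+O(k^{-1/10})$. Since $\eta w/p=pe^{-\ell^2/2}$, up to a negligible term
\begin{equation}\label{eq:second}
\Out(\eta\sigma)(y)=p(y)e^{-\ell(y)^2/2}\,\E\bigl[(1+O(k^{-1/10}))V(y+s);\ |N|\leq k^{1/5}\bigr].
\end{equation}

Multiply~\eqref{eq:first} and~\eqref{eq:second}. By~\eqref{eq:bern} and~\eqref{eq:sharp}, the $y$th term of~\eqref{eq:opt} is $O(\cE^2e^{-\ell(y)^2/4})$ plus a negligible term. So the terms with $y\notin J_0$ total $o(\cE^2)$. By the same bounds, the event $|N|>\ln k$ contributes $o(\cE^2)$ in total. In the remaining case $|s-j|\leq2k^{1/4}\ln k$, and~\eqref{eq:der} gives $V(y+s)=V(y+j)+O(k^{-1/18}V^\#(y))$. Summing the errors with~\eqref{eq:sharp}, we obtain
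\[
\sum_{y\in J_0}e^{-\ell(y)^2/2}\,DV(y)\,V(y+j)\leq o(\cE^2).
\]

Let $F=e^{-\ell^2/4}V$, and let $f$ be the sequence on $\mathbb Z$ equal to $F$ on $J$ and to $0$ elsewhere. By~\eqref{eq:sharp}, $|f|\leq K\cE e^{-\ell^2/5}$ on $J$. Within distance $r$ of $J_0$, the factor $e^{-\ell^2/4}$ has logarithmic derivative $O(k^{-3/4}\ln k)$. Using~\eqref{eq:sharp} once more, we get the first inequality in
\begin{equation}\label{eq:form}
\sum_{y\in\mathbb Z}Df(y)f(y+j)\leq o(\cE^2),\qquad\sum_{y\in\mathbb Z}f(y)^2\geq c\,\cE^2.
\end{equation}
For the second, the vector $(V(x_0+n))_{|n|\leq k^{3/4}}$ has Euclidean norm at least $c\,\cE$ by~\eqref{eq:taylor}. Replacing $x_0$ by $\lfloor x_0\rfloor$ changes it by $O(k^{-1/3}\cE)$, by~\eqref{eq:sharp} and~\eqref{eq:der}, and $\ell=O(1)$ at these points.

\emph{Step 5: Fourier analysis.}
Let $\hat f(\xi)=\sum_yf(y)e^{-\ii\xi y}$. The first sum in~\eqref{eq:form} equals $\frac1{2\pi}\int_{-\pi}^\pi Q|\hat f|^2$, where
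\[
Q(\xi)=j^+\bigl(\cos((j-1)\xi)-\cos j\xi\bigr)+\theta\cos j\xi=j^+\xi\sin j\xi+\theta\cos j\xi+O(|j|\xi^2).
\]
Put $\xi_0=\sqrt{\Psi(x_0)/x_0}\asymp k^{-1/3}$. By~\eqref{eq:eik}, $-1-o(1)\leq j\xi_0\leq\omega$. Hence $Q\geq c$ on $[-\xi_0,\xi_0]$. For $j>0$ this follows from the choice of $\theta$, and for $j\leq0$ from $\cos1>0$.

To bound the higher frequencies, let $m=\lceil\Psi(x_0)\rceil\asymp k^{1/3}$. Consider a disc of radius $\sqrt{mx_0}$ centered in the convex hull of $J$. On it, $|\eta|\leq e^{Kk^{1/6}}$, and $|v|^2\leq e^{m+o(m)}$ by Lemma~\ref{lem:apriori}(c). Since $F^2=\eta v^2$, Cauchy's estimate at the center gives
\[
|F^{(m)}|\leq m!\,(mx_0)^{-m/2}e^{m/2+o(m)}=\xi_0^me^{-m/2+o(m)}.
\]
The same bound follows for $\nabla^mf(y)$ when $y,y+m\in J$. For all other $y$ we have the smaller bound $|\nabla^mf(y)|\leq2^me^{-ck^{2/5}}$. The sequence $\nabla^mf$ has $O(k)$ nonzero terms, and $|e^{\ii\xi}-1|^m\geq\xi_0^me^{-o(m)}$ for $\xi_0\leq|\xi|\leq\pi$. Parseval's identity and~\eqref{eq:E} therefore give
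\[
\int_{\xi_0\leq|\xi|\leq\pi}|\hat f|^2\leq e^{-m+o(m)}\leq\cE^2e^{-\delta k^{1/3}/2}.
\]
As $|Q|\leq Kk^{1/3}$, it follows that $\sum Df(y)f(y+j)\geq c\sum f(y)^2-o(\cE^2)$. This contradicts~\eqref{eq:form}.
\end{proof}

\subsection{Cutting off the difference}

Simply truncating $h$ may make the KL-gap negative. We instead multiply the function $\E_zh$ by a cutoff, which preserves its sign, and then find a sequence that nearly realizes the product.

Fix $B\geq1$ and let $d=\lceil k^{1/3}/\sqrt{\ln k}\rceil$. A \emph{cutoff} is a $C^d$ function $\chi:\R\to[0,1]$ that vanishes on $[Bk,\infty)$ and satisfies $|\chi^{(i)}|\leq(Bd/k)^i$ for $i\leq d$. For fixed $\eps>0$, convolve the indicator of an interval whose right endpoint is $O(k)$ with $d+1$ uniform densities of width $\eps k/(d+1)$. For a suitable $B$, this gives a cutoff whose transitions have length $\eps k$.

\begin{lem}\label{lem:cut}
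Let $\chi$ be a cutoff and let $|g(y)|\leq\exp(Bk^{1/3}(1+y/k))$ on $\N$. There is a sequence $g^\chi$, real if $g$ is real, such that:
\begin{enumerate}
\item[(a)] $g^\chi(y)=\chi(y)g(y)$ if $\chi$ is constant on a neighborhood of $[y-d,y]$;
\item[(b)] $|g^\chi(y)|\leq e^{o(k^{1/3})}\max_{y-d\leq y'\leq y}|g(y')|$;
\item[(c)] $\sup_{z\geq0}e^{z/k}\,|\E_zg^\chi-\chi(z)\E_zg|$ is negligible.
\end{enumerate}
\end{lem}
\begin{proof}
Write the Taylor polynomial of $\chi$ at $y$ as $T_y(z)=\sum_{i<d}\chi^{(i)}(y)(z-y)^i/i!=\sum_{i<d}t_{y,i}z^i$, and define
\[
g^\chi(y)=\sum_{0\leq i\leq\min(y,d-1)}t_{y-i,i}\,\frac{y!}{(y-i)!}\,g(y-i).
\]
Property (a) is immediate. For (b) we may assume $y\leq Bk+d$, and then
\[
|t_{y-i,i}|\,y^i\leq\sum_{l\geq0}(Bd/k)^l(2y)^l/l!=e^{O(d)}.
\]
For (c), note that $\E_zg^\chi=\sum_yg(y)T_y(z)\Poi_z(y)$ and $|T_y(z)-\chi(z)|\leq(eB|z-y|/k)^d$.

If $z\leq2Bk$, the Poisson moment generating function gives $\E_z|g|^2\leq e^{Kk^{1/3}}$ and $\E_ze^{|y-z|/\sqrt k}\leq K$. The latter implies $\E_z|y-z|^{2d}\leq(Kd\sqrt k)^{2d}$. By Cauchy--Schwarz the error is at most $e^{Kk^{1/3}}(Kd/\sqrt k)^d$, which is negligible. If $z>2Bk$, only $y\leq Bk$ contribute, and the error is at most $e^{-cz}$ by~\eqref{eq:tail}.
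\end{proof}

By Lemma~\ref{lem:apriori}(a), the error in (c) remains negligible when integrated against $\nu_0$ or any equilibrium.

\subsection{Proof of Theorem~\ref{thm:main}}

For $\mu>0$, take $a,b$ from Lemma~\ref{lem:dual}. Let $\nu$ be the corresponding equilibrium, and let $Z=e^b=\sum_yR(y)$ be its mass. For all $\mu'\geq0$ we have $C(\lambda,\mu')\leq a(\mu'+\lambda)+\ln Z$, with equality at $\mu'=\mu$. Taking $\mu'=0$ gives
\begin{equation}\label{eq:Z1}
Z\geq e^{-a\lambda},\qquad a\mu\leq C(\lambda,\mu)\leq\mu\bigl(1+\ln(1+1/\mu)\bigr).
\end{equation}
The last inequality is the maximum-entropy bound on $C(0,\mu)$. Taking $\mu'=t\mu$ with $t$ near $1$ and using~\eqref{eq:LM} gives $a\mu\to1/2$ and $Z\sim\sqrt{\mu/e}$ as $\mu\to\infty$. Consequently
\begin{equation}\label{eq:Z2}
a\mu\leq K\ \text{ for all }\mu,\qquad Z\geq c\sqrt{1+\mu}\ \text{ whenever }a\leq1.
\end{equation}

\paragraph{The upper bound.}
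The function $U_k$ is nondecreasing in $\mu$, and $C(\lambda,e^{-\sqrt k})$ is negligible by~\eqref{eq:Z1}. So we may assume $\mu\geq e^{-\sqrt k}$, and then $a\leq K\sqrt k$.

Call a real sequence $\tilde h$ \emph{feasible} if it vanishes for $y\geq k$ and $\E_z\tilde h\geq E_2(z)$ for $z\geq\lambda$. This is condition~\eqref{eq:poly}. Put $\tilde Z=\sum we^{\tilde h}$. By~\eqref{eq:KLw}, the $k$-modified distribution $we^{\tilde h}/\tilde Z$ then satisfies~\eqref{eq:dual} with the line $az+\ln\tilde Z$. Hence
\begin{equation}\label{eq:loss}
U_k(\lambda,\mu)-C(\lambda,\mu)\leq(\tilde Z-Z)/Z.
\end{equation}

Fix $0<\kappa'<\kappa_1<\kappa$ and a small $\eps>0$, and let $\tau=e^{-5k^{1/3}}$. Both sequences $\tilde h$ constructed below are at least $\tau$ on $[(1-\eps/2)k,k)$, and at least $-e^{\sqrt k}$ everywhere. For $z\geq k$ this gives
\[
e^z\E_z\tilde h\geq\frac{z^{k-1}}{(k-1)!}\bigl(\tau-ke^{\sqrt k-ck}\bigr)\geq1\geq e^zE_2(z).
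\]
So feasibility needs checking only for $\lambda\leq z\leq k$. For these $z$, the event $y<k$ has $\Poi_z$-probability at least $1/3$.

\emph{Case 1: $a\geq\kappa'k^{-2/3}$.}
Let $\tilde h=h+\tau$ for $y<(1-\eps)k$, let $\tilde h=h^++1$ for $(1-\eps)k\leq y<k$, and let $\tilde h=0$ otherwise. We use~\eqref{eq:tail} and Lemma~\ref{lem:apriori}(b). For $z\leq(1-\eps/2)k$ they give $\E_z\tilde h\geq\E_zh+\tau/3-e^{-ck}$. For the remaining $z\leq k$ they give $\E_z\tilde h\geq1/3-e^{-ck}$. Hence $\tilde h$ is feasible. By~\eqref{eq:tail} and Lemma~\ref{lem:apriori}(a),
\[
\tilde Z\leq e^\tau Z+e\sum_{y\geq(1-\eps)k}\bigl(R(y)+w(y)\bigr)\leq(1+3\tau)Z+Kke^{-a(1-3\eps)k}.
\]
Here $Z\geq e^{-a\lambda}$ and $\mu\leq Kk$, by~\eqref{eq:Z1} and~\eqref{eq:Z2}. So~\eqref{eq:loss} gives $\sqrt{1+\mu}\,(U_k-C)\leq e^{-(1-4\eps)\kappa'k^{1/3}}$.

\emph{Case 2: $a<\kappa'k^{-2/3}$.}
Take a cutoff $\chi$ equal to $1$ up to $(1-2\eps)k$ and to $0$ from $(1-\eps)k$ on. Let $\tilde h=h^\chi+\tau\mathbf 1_{y<k}$. Up to the error in Lemma~\ref{lem:cut}(c),
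\begin{equation}\label{eq:newgap}
\E_z\tilde h-E_2(z)=\chi(z)\Delta(z)-(1-\chi(z))E_2(z)+\tau\,\E_z\mathbf 1_{y<k}.
\end{equation}
The first term is nonnegative and the second is negligible, so $\tilde h$ is feasible. With $g=\tilde h-h$,
\[
\tilde Z-Z=\sum_yRg+\sum_yR\,(e^g-1-g).
\]
Since $\Delta=0$ on the support of $\nu$, the first sum equals $\int(\E_z\tilde h-E_2(z))\,d\nu$. By~\eqref{eq:newgap} and Lemma~\ref{lem:apriori}, it is at most $Kk\tau$. We split the second sum into three ranges.

For $y<(1-2\eps)k$ we have $g=\tau$, so each term is $O(\tau^2)$.

If $\eps$ is small enough, Theorem~\ref{thm:decay} gives $wu^2\leq e^{-\kappa_1k^{1/3}}$ on $[(1-3\eps)k,k]$. As $ak<\kappa'k^{1/3}$, this implies $|u|\leq e^{-ck^{1/3}}$ there. Now use Lemma~\ref{lem:cut}(b) and the monotonicity of $w$. For $(1-2\eps)k\leq y<k$ we get $|g|\leq1$, and each term is at most $Rg^2\leq e^{-(\kappa_1-o(1))k^{1/3}}$.

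For $y\geq k$ the term is $Rh-R+w\leq wu^2$. If $a\leq10y^{-2/3}$, it is at most $e^{-\kappa_1y^{1/3}}$ by Theorem~\ref{thm:decay}. Otherwise Lemma~\ref{lem:apriori}(b) bounds it by $Ky^2e^{-ay/2}\leq Ky^2e^{-5y^{1/3}}$.

Altogether $\tilde Z-Z\leq e^{-(\kappa_1-o(1))k^{1/3}}$. By~\eqref{eq:Z2} and~\eqref{eq:loss}, $\sqrt{1+\mu}\,(U_k-C)\leq e^{-\kappa'k^{1/3}}$. Letting $\kappa'\to\kappa$ and $\eps\to0$ in the two cases proves the upper bound.

\paragraph{The lower bound.}
Let $\nu_A$ be the $(0,A)$-equilibrium given by the optimal input under the peak constraint $A-\lambda$. The next lemma is the Shannon case of~\cite[Theorem~1.9]{FZGCW26}, rewritten from square-root coordinates.

\begin{lem}[\cite{FZGCW26}]\label{lem:count}
Fix $\lambda\geq0$ and $t\in(0,1/4]$. The measure $\nu_A$ has finite support. As $A\to\infty$, the number of its atoms in $[\lambda,tA]$ is asymptotic to
\[
\frac34\Bigl(\frac3{\pi^2}\Bigr)^{1/3}(tA)^{2/3}=\frac{3\sqrt\kappa}{4\pi}(tA)^{2/3}.
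\]
\end{lem}

From now on $w$, $\rho$ and $\nu_0$ refer to $a=0$. Let $\Lambda_k=\liminf_{\mu\to\infty}\sqrt\mu\,(U_k-C)$, which is finite by the upper bound.

\emph{Step 1: letting $\mu\to\infty$.}
Keep $k$ fixed. Choose $\mu_n\to\infty$ realizing $\Lambda_k$, with equilibria $\nu_n$ of mass $Z_n$ and output $R_n$. Choose $k$-modified distributions $Y_n$ that certify bounds within $1/\mu_n$ of $U_k(\lambda,\mu_n)$. We have $\KL(P\|Y)\geq\sum(\sqrt P-\sqrt Y)^2$ for distributions, and $Z_n\sim\sqrt{\mu_n/e}$. So Lemma~\ref{lem:dual} gives
\[
\limsup_{n\to\infty}\sum_y\bigl(\sqrt{R_n(y)}-\sqrt{Z_nY_n(y)}\bigr)^2\leq\Lambda_k.
\]
By Lemma~\ref{lem:apriori}(a,b), along a subsequence $\nu_n$ converges vaguely to a measure $\nu_\infty$, the outputs converge pointwise to $R_\infty=\Out\nu_\infty$, and the KL-gaps converge locally uniformly. Every support point of $\nu_\infty$ is a limit of support points of the $\nu_n$. Thus $\nu_\infty$ is a $(0,\infty)$-equilibrium, and $R_\infty(y)/w(y)\to1$ by Theorem~\ref{thm:decay}.

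For $y\geq k$, write $Z_nY_n(y)=\alpha_nq_n^{y-k}w(y)$. The $\alpha_n$ are bounded, so we may assume $(\alpha_n,q_n)\to(\alpha,q)$. By Fatou's lemma, the limiting sum over $y\geq k$ is at most $\Lambda_k$. Since $\sum w=\infty$, this forces $\alpha=q=1$. Therefore
\begin{equation}\label{eq:fatou}
\Lambda_k\geq\sum_{y\geq k}\bigl(\sqrt{R_\infty(y)}-\sqrt{w(y)}\bigr)^2\geq c\max_{k\leq y\leq2k}\bigl(R_\infty(y)-w(y)\bigr)^2.
\end{equation}

\emph{Step 2: passing to a peak constraint.}
Take $M\geq2$ from Theorem~\ref{thm:decay} with $\kappa'=4$, and let $A=5Mk$. Both $\nu_\infty$ and $\nu_A$ satisfy $wu^2\leq e^{-5k^{1/3}}$ on $[2k,5k]$. Let $R_A=\Out\nu_A$ and $g=\ln(R_\infty/R_A)$. Let $\chi$ be a cutoff equal to $1$ up to $3k$ and to $0$ from $4k$ on. Since $\E_zg=\Delta_\infty(z)-\Delta_A(z)$,
\[
\int\chi(z)\,\E_zg\ d(\nu_\infty-\nu_A)=-\int\chi\Delta_A\,d\nu_\infty-\int\chi\Delta_\infty\,d\nu_A\leq0.
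\]
By Lemma~\ref{lem:cut}, $\sum_yg^\chi(R_\infty-R_A)$ is at most a negligible quantity, and its terms with $y\geq3k$ total at most $e^{-(5-o(1))k^{1/3}}$ in absolute value. Each term with $y<3k$ equals $g(R_\infty-R_A)\geq c(R_\infty-R_A)^2$. Hence
\begin{equation}\label{eq:close}
\max_{y\leq2k}\bigl(R_\infty(y)-R_A(y)\bigr)^2\leq e^{-(5-o(1))k^{1/3}}.
\end{equation}

\emph{Step 3: few atoms force an oscillation.}
Fix a small $\eps>0$ and let $L=\eps k$. Smooth the indicator of an interval of length $L$ by convolution, as above, to get a cutoff $\chi$ supported on $[k+1,k+1+(1+\eps)L]$. It satisfies $\sum_{l\in\mathbb Z}\chi(z+lL)=1$. By Lemma~\ref{lem:count}, the number $n$ of atoms of $\nu_A$ in its support satisfies
\[
2\pi n/L\leq(1+2\eps)\sqrt\kappa\,k^{-1/3}.
\]
Choose $T(z)=\sum_{l=0}^nc_le^{2\pi\ii lz/L}$ that vanishes at these atoms, with $\sum|c_l|^2=1$. Then $\int\chi|T|^2dz=L$, so Lemma~\ref{lem:mix} gives
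\[
\int\chi|T|^2\,d(\nu_0-\nu_A)\geq cLk^{-1/2}\geq1.
\]
The function $|T|^2$ has $2n+1\leq k$ Fourier coefficients, each of modulus at most $1$. So some real $\xi$ with $|\xi|\leq2\pi n/L$ satisfies
\[
\Bigl|\int\chi(z)e^{\ii\xi z}\,d(\nu_A-\nu_0)\Bigr|\geq1/k.
\]
Now $e^{\ii\xi z}=\E_zg$ for $g(y)=(1+\ii\xi)^y$, and $|g(y)|\leq e^{\xi^2y/2}$. By Lemma~\ref{lem:cut}, $g^\chi$ is supported in $[k,(1+2\eps)k]$ and $|\sum_yg^\chi(R_A-w)|\geq1/(2k)$. Part (b) of that lemma then gives
\[
\max_{k\leq y\leq2k}\bigl(R_A(y)-w(y)\bigr)^2\geq\exp\bigl(-((1+2\eps)^3\kappa+o(1))k^{1/3}\bigr).
\]
For small $\eps$ we have $(1+2\eps)^3\kappa<5$, so by~\eqref{eq:close} the same estimate holds for $R_\infty$. Inserting it in~\eqref{eq:fatou} and letting $\eps\to0$ gives $\Lambda_k\geq e^{-(\kappa+o(1))k^{1/3}}$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Comparison between bounds}\label{sec:comp}

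The right side of~\eqref{eq:poly} is nonincreasing in $z$~\cite{CR20}. For $k=1$ the best choice is therefore $h_0=1-\lambda e^\lambda E_1(\lambda)$, which recovers the weight $\delta_\lambda=\exp(-\lambda e^\lambda E_1(\lambda))$ placed at zero in~\cite{CR20}. Since $U_1\geq U_k$, Theorem~\ref{thm:main} shows that the bound of~\cite{CR20} exceeds the capacity by at least $c/\sqrt\mu$ at high power. Modifying $k$ values removes all but a fraction $\exp(-(\kappa-o(1))k^{1/3})$ of this excess.

A second modified value can already help. For $t\geq0$, the pair $(h_0-\lambda t,\,t)$ satisfies~\eqref{eq:poly}. It replaces $\delta_\lambda$ in the bound of~\cite{CR20} by
\[
\delta_\lambda e^{-\lambda t}+qe^{-1-\gamma}(e^t-1),
\]
where $\gamma$ is Euler's constant. For small $t>0$ this is strictly smaller whenever $\lambda\delta_\lambda>qe^{-1-\gamma}$. As $\delta_\lambda>1/e$, that includes every $\mu$ when $\lambda\geq e^{-\gamma}$.

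Finally, let $U_k^{\mathsf{NB}}$ be defined like $U_k$, but with the negative binomial tail $\alpha q^y\Gamma(y+\frac12)/y!$ that underlies the bound of~\cite{Mar07} in place of~\eqref{eq:kmod}. With $a=0$, Stirling's series gives
\[
\tilde w(y):=\frac{\Gamma(y+\frac12)}{\sqrt{2\pi e}\;y!}=w(y)\Bigl(1+\frac1{24y}+O(y^{-2})\Bigr).
\]
The argument for~\eqref{eq:fatou} applies with $\tilde w$ in place of $w$. Together with Theorem~\ref{thm:decay}, it shows that for fixed $\lambda$ and large $k$,
\[
\liminf_{\mu\to\infty}\sqrt\mu\,\bigl(U_k^{\mathsf{NB}}(\lambda,\mu)-C(\lambda,\mu)\bigr)\geq\sum_{y\geq k}\bigl(\sqrt{R_\infty(y)}-\sqrt{\tilde w(y)}\bigr)^2\geq ck^{-3/2}.
\]
Accuracy $\eps/\sqrt{1+\mu}$ at all powers thus requires modifying at least the first $c\,\eps^{-2/3}$ values of this negative binomial distribution, against $(1+o(1))\ln^3(1/\eps)/(9\pi^2)$ values of the digamma distribution.

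\end{document}
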